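\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ytr}{Y^{\mathrm{tr}}}
\newcommand{\Yte}{Y^{\mathrm{te}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{High-dimensional regression with a noisy ordering of the variables:\\ oracle risk for every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordering of the predictors by their likely importance is often the only prior information available in a high-dimensional regression. We show that for every design matrix, a noisy ordering is essentially as useful for prediction as exact knowledge of the sizes of all the coefficients. The ordering is assumed to come from unobserved scores, each tracking the size of its coefficient up to a random factor, and these factors may be arbitrarily dependent. We construct an estimator whose risk is at most a constant times the minimax risk of an oracle that is told every $|\beta_j|$, plus a nearly logarithmic remainder. No sparsity or eigenvalue condition is needed, and there is no multiplicative $\log p$. For polynomially bounded coefficients the estimator solves $(np)^{O(\log\log np)}$ convex programs. Polynomially many suffice when the ordering is size-biased with weights $|\beta_j|^\alpha$ and $\alpha>2$, while for $\alpha<2$ no estimator has the oracle property. Nested and weighted versions of the Lasso and ridge regression can miss the same benchmark by a factor of order $p^{1/3}$.
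\end{abstract}

\section{Introduction}
Methods for high-dimensional regression must learn from the data which predictors matter, and they pay for doing so. Consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),
\end{equation}
with a fixed design $X\in\R^{n\times p}$. A natural benchmark is the minimax risk when a bound on each coefficient is given:
\begin{equation}\label{eq:R}
R(\theta)=\inf_{\hat\mu}\ \sup_{b:\,|b_j|\le|\theta_j|\ \forall j}\ \E_b\|\hat\mu-Xb\|_2^2 .
\end{equation}
Thus $R(\beta)$ is the risk of an oracle that is told the size of every coefficient and has unlimited computing power. For orthogonal columns of norm $\sqrt n$ it is of order $\sum_j\min(\sigma^2,n\beta_j^2)$ \citep{DLM}, and without prior information a factor $\log p$ must be lost \citep{DJ}. With correlated columns, tractable methods can lose much more. The Lasso and other estimators with separable penalties can have mean squared prediction error of order $n^{-1/2}$ when $R(\beta)/n$ is of order $n^{-1}$ \citep{DHL,ZWJ}.

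The sizes of the coefficients are rarely known, but a rough ordering often is. \citet{SS} point to empirical variances, lags and degrees of missingness as sources of such orderings. They fit the Lasso or ridge regression on nested sets of variables, and prove that validation selects among $M$ fits at a price of $\log M$. Their result shows that trying an ordering costs little. It leaves open how much an ordering can deliver, and whether nested fits deliver it.

Existing answers rely on special structure. For orthogonal designs, or commuting smoothers, one can compete with the best monotone shrinkage rule \citep{Kneip,BD,MFS}. A general design may be orthogonalised along the ordering, as in \citet{CY}, but an ordering of the original coefficients then need not order the new ones. \citet{ZLY} use a ranking to shorten a subset search, with guarantees in terms of an initial segment containing the support. Another approach builds the ordering into a convex penalty \citep{MMP}. For arbitrary designs, \citet{JN} attain \eqref{eq:R} up to a logarithmic factor, and \citet{Neykov} treats other convex constraints up to polylogarithmic factors, but in both cases the constraint set must be known.

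In this work we show that a noisy ordering alone suffices to attain $R(\beta)$ up to a constant factor and a small remainder, whatever the design. There are two difficulties. Any coefficient bounds read from a noisy ordering will be violated by many variables, and inflating the bounds until they all hold brings back the factor $\log p$. Also, the number of bounds compatible with an ordering is large. We resolve both using a log-determinant functional that is concave in the squared bounds and convex in their logarithms.

Section~\ref{sec:method} describes the estimator and Section~\ref{sec:theory} gives its guarantees. In Section~\ref{sec:examples} three examples show that the condition on size-biased orderings and the remainder are close to necessary, and that standard convex penalties cannot give the same result. A discussion follows, and all proofs are in the Appendix.

\section{Methodology}\label{sec:method}
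We keep the plan of \citet{SS}, which is to fit a list of models suggested by the ordering and choose one by validation. The list and the base procedure are different.

Throughout, $\sigma$ is known, $p\ge2$, and the columns satisfy $\|X_j\|_2\le\sqrt n$, which a common rescaling ensures. We are given a crude bound $H\ge\sigma$ on the coefficients, and set
\[
L=\lceil\log_2(p\sqrt n\,H/\sigma)\rceil .
\]
If $H/\sigma$ is polynomial in $np$, then $L$ is of order $\log(np)$. Operations on vectors, and inequalities between them, are componentwise. We write $\one_{[k]}\in\R^p$ for the indicator of $\{1,\dots,k\}$, and $C,c$ for positive absolute constants.

\subsection{Using ordering information}
Relabel the variables so that the ordering is $1,\dots,p$, most important first. A nested fit uses one cut-off in this list, whereas we use one for each scale. Fix a ratio $\rho\ge4$, let $J=\lceil L/\log_4\rho\rceil\le L$, and put $h_l=\rho^{-l}H^2$ for $l=0,\dots,J$. Given cut-offs $k=(k_0,\dots,k_{J-1})\in\{0,\dots,p\}^J$, set $k_J=p$ and
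\[
t(k)_j=\max\{h_l: j\le k_l\}.
\]
The non-increasing vector $t(k)$ is a guess at the squared coefficients.

\subsection{Ridge regression with least favourable correlations}
For $t\in[0,\infty)^p$, let $\cC(t)$ be the set of positive semidefinite $\Omega\in\R^{p\times p}$ with $\Omega_{jj}\le t_j$ for all $j$. Define
\begin{equation}\label{eq:F}
F(t)=\max_{\Omega\in\cC(t)}\log\det(I+X\Omega X^T/\sigma^2).
\end{equation}
This convex program also gives the capacity of a Gaussian channel with a power constraint on each input. By strict concavity, $K(t)=X\Omega X^T/\sigma^2$ is the same for all maximisers. With $S=\{I+K(t)\}^{-1}$, the vector $(I-S)Y$ is the generalised ridge fit for the prior $N_p(0,\Omega)$.

To allow for variables that the ordering misses altogether, we add a sparse component, as in the lava estimator of \citet{CHL}. For a response $y$, and with $\lambda=2\sigma\sqrt{n\log(2np)}$, let
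\begin{equation}\label{eq:fit}
\hat b\in\argmin_b\big\{(y-Xb)^TS(y-Xb)+2\lambda\|b\|_1\big\},\qquad
\hat\mu_t(y)=y-S(y-X\hat b).
\end{equation}

\subsection{Choosing the cut-offs}
The full list $\cL_0=\{0,\dots,p\}^J$ can be replaced by either of two much shorter ones.

The first is adapted to the design. For a budget $B\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ and $l<J$, let
\[
G_l(B)=\Big\{\max\{k\le p: F(h_l\one_{[k]})\le iB/L^2\}\ :\ i=0,\dots,3L^3\Big\}.
\]
Let $\cL_1$ be the union over $B$ of $G_0(B)\times\dots\times G_{J-1}(B)$. Then $|\cL_1|\le2L(3L^3+1)^J$.

The second does not depend on the design and has $\rho=4$, so that $J=L$. Given an integer $D$, consider all non-negative integers $g_0,\dots,g_L$ and $a_0,\dots,a_{L-1}$ with
\begin{equation}\label{eq:list2}
g_0+\sum_{l<L}|g_{l+1}-g_l|\le D,\qquad a_l\le2^{1+|g_{l+1}-g_l|}.
\end{equation}
Let $\cL_2(D)$ consist of the resulting cut-offs $k_l=\min(p,\,k_{l-1}+a_l2^{g_{l+1}})$, where $k_{-1}=0$. There are at most $2^{D+2L+1}$ choices of $g$, and at most $2^{D+2L}$ choices of $a$ for each, so $|\cL_2(D)|\le2^{2D+4L+1}$.

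Algorithm~\ref{alg} gives the full procedure. As the design is fixed, independent training and test responses are created by adding and subtracting noise \citep{Nem}.

\begin{algorithm}[h]
\caption{Regression with a noisy ordering}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X$, $Y$, the ordering, $\sigma$, $H$, $\rho$ and a list $\cL$ of cut-offs
\STATE Draw $\xi\sim N_n(0,\sigma^2I)$ and set $\Ytr=Y+\xi$, $\Yte=Y-\xi$
\STATE Compute the candidate $\hat\mu_{t(k)}(\Ytr)$ for each $k\in\cL$
\STATE Add $\Ytr$ and, if desired, any other fits to $\Ytr$, giving $M$ candidates in all
\ENSURE the candidate $\hat\mu$ closest to $\Yte$
\end{algorithmic}
\end{algorithm}

Each $k$ requires one program \eqref{eq:F} and one Lasso, and forming $\cL_1$ requires $pJ$ further programs. We measure cost by the number of these convex programs, each taken to be solved exactly.

\section{Theory}\label{sec:theory}
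Suppose that the ordering lists the variables by decreasing values of unobserved random scores $U_1,\dots,U_p\ge0$. Ties may be broken in any way, and the scores and ordering are independent of $(\varepsilon,\xi)$. For $\theta\in[0,H]^p$ and $\kappa\ge1$, we call the ordering \emph{$\kappa$-accurate for $\theta$} if for each $j$,
\begin{equation}\label{eq:acc}
\E U_j^2\le\theta_j^2,\qquad\text{and}\qquad
\E\exp\Big(\frac{\theta_j^2}{\kappa U_j^2}\Big)\le e\quad\text{if }\theta_j>0 .
\end{equation}
The main case is $\theta=|\beta|$, for which the true ordering has $\kappa=1$. Only the marginal distributions are restricted. The dependence between the scores could be chosen by an adversary who knows $X$ and $\beta$. To allow $\theta\ne|\beta|$, write
\[
P(\beta,\theta)=\sigma\sqrt{nL}\,\sum_j(|\beta_j|-\theta_j)_+ .
\]

\begin{thm}\label{thm:main}
Let $X$ and $\beta$ be arbitrary, and let the ordering be $\kappa$-accurate for $\theta$. Then Algorithm~\ref{alg} with the list $\cL_1$ satisfies
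\[
\E\|\hat\mu-X\beta\|_2^2\le C\big[\kappa(\rho+\log\kappa)\{R(\theta)+\sigma^2\}+P(\beta,\theta)+\sigma^2\log M\big].
\]
In particular, if $\theta=|\beta|$, $\rho=4$ and no optional fits are added, then
\begin{equation}\label{eq:main}
\E\|\hat\mu-X\beta\|_2^2\le C\kappa\log(e\kappa)\,\{R(\beta)+\sigma^2L\log(eL)\}.
\end{equation}
\end{thm}

The algorithm uses neither $\theta$, $\kappa$ nor the scores. For polynomial $H/\sigma$, bound \eqref{eq:main} is obtained with $(np)^{O(\log\log np)}$ convex programs. Taking $\rho=4L^{\epsilon}$ with $0<\epsilon\le1$ makes this number $(np)^{O(1/\epsilon)}$, at the cost of a factor $L^\epsilon$ in the risk.

The benchmark $R(\theta)$ is specific to the design at hand, but for every design it obeys
\begin{equation}\label{eq:capped}
R(\theta)\le2\sum_j\min(\sigma^2,\sigma\sqrt n\,|\theta_j|).
\end{equation}
So if $\sum_j|\beta_j|^q\le s$ with $0\le q\le1$, the mean squared prediction error is $O\{s(\sigma^2/n)^{1-q/2}\}$ plus the remainder. This is the usual minimax rate \citep{RWY} with its $\log p$ removed, and it requires no compatibility condition.

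The estimator is also protected against a useless ordering. Every ordering is $1$-accurate for $\theta=0$, which recovers the slow rate of the Lasso. Moreover, for every ordering,
\begin{equation}\label{eq:select}
\E\|\hat\mu-X\beta\|_2^2\le2\,\E\min_{\text{candidates }\tilde\mu}\|\tilde\mu-X\beta\|_2^2+32\sigma^2(1+\log M).
\end{equation}
By adding ordinary or nested Lasso fits as candidates, one therefore inherits their guarantees at noise variance $2\sigma^2$, up to this factor and remainder.

The simulations of \citet{SS} generate orderings by size-biased sampling, in which variables are drawn without replacement with probabilities proportional to given weights. Variables of zero weight come last. When the weights are a large enough power of the coefficient sizes, a constant factor and a polynomial cost are available together.

\begin{thm}\label{thm:sb}
Let $X$ and $\beta$ be arbitrary, and let the ordering be size-biased with weights $\theta_j^\alpha$, where $\theta\in[0,H]^p$ and $\alpha>2$. Run Algorithm~\ref{alg} with $\cL_2(\lceil(2\alpha+32)L\rceil)$ and no optional fits. Then $M\le(npH/\sigma)^{C\alpha}$ and, with $C_\alpha$ depending only on $\alpha$,
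\[
\E\|\hat\mu-X\beta\|_2^2\le C_\alpha\{R(\theta)+\sigma^2L\}+CP(\beta,\theta).
\]
\end{thm}

Finally, for independent scores the exponential moment in \eqref{eq:acc} can be weakened if the full list is used. This covers log-normal errors, for example.

\begin{thm}\label{thm:ind}
Let $X$ and $\beta$ be arbitrary, $\theta\in[0,H]^p$ and $\kappa\ge1$. Suppose that the scores are independent, with $\E U_j^2\le\theta_j^2$ for all $j$ and $\theta_j^2\,\E U_j^{-2}\le\kappa$ whenever $\theta_j>0$. Then Algorithm~\ref{alg} with $\rho=4$, the list $\cL_0$ and no optional fits satisfies
\[
\E\|\hat\mu-X\beta\|_2^2\le C\big[\kappa\{R(\theta)+\sigma^2\}+P(\beta,\theta)+\sigma^2L\log p\big].
\]
\end{thm}

\section{Examples}\label{sec:examples}
In this section we examine the limits of the results above, and compare them with what convex penalties can achieve.

\subsection{Quality of ordering}
The exponent $2$ in Theorem~\ref{thm:sb} cannot be lowered, even for orthogonal designs.

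\begin{prop}\label{prop:alpha}
Let $0<\alpha<2$ and $X=\sqrt nI$, where $n=p$ is a sufficiently large square. Consider any estimator based on $Y$ and an ordering that is size-biased with weights $|\beta_j|^\alpha$. There is a $\beta$ with $\|\beta\|_\infty\le\sigma$ and $R(\beta)\le2\sigma^2\sqrt p$ at which its risk is at least $c_\alpha\sigma^2\sqrt p\log p$, where $c_\alpha>0$ depends only on $\alpha$.
\end{prop}

\subsection{Variables on different scales}
When the column norms vary widely, even the true ordering may carry no information. As a result, the remainder in \eqref{eq:main} is optimal apart from the factor $\log(eL)$.

\begin{prop}\label{prop:rem}
For every $A>0$ there are $c_A>0$ and pairs $(X,H)$, with $L$ arbitrarily large, for which the following holds. Every estimator based on $Y$ and the true ordering has risk at least $AR(\beta)+c_A\sigma^2L$ at some $\beta$ with $\|\beta\|_\infty\le H$.
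\end{prop}

\subsection{Equicorrelated variables}
Call a closed convex penalty $\mathcal P:\R^p\to[0,\infty]$ with $\mathcal P(0)=0$ \emph{sign-invariant} if $\mathcal P(b)$ depends only on $|b|$. This includes nested and weighted versions of the Lasso and ridge regression, and the penalties of \citet{MMP}.

\begin{prop}\label{prop:convex}
Let $n=p+1$, $X_j=e_j+p^{-1/3}e_n$ and $\beta_j=\sigma/\sqrt p$ for all $j$, where the $e_i$ are the standard basis vectors. Then $R(\beta)\le2\sigma^2$. Fix any family of at most $\exp(p^{2/3}/4)$ sign-invariant penalties. With probability tending to one as $p\to\infty$, for every $\mathcal P$ in the family the minimiser $\hat b$ of $\frac12\|Y-Xb\|_2^2+\mathcal P(b)$ satisfies
\[
\|X(\hat b-\beta)\|_2^2\ge\sigma^2p^{1/3}/100 .
\]
\end{prop}

The family may depend on $\beta$ and on the ordering, and the choice within it may depend on $Y$. Here every ordering is exact and $X^TX\succeq I$, so the failure lies in the base procedure. By \eqref{eq:main}, Algorithm~\ref{alg} has risk $O(\sigma^2\log p\log\log p)$ in this example.

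\section{Discussion}
We have shown that for prediction in a Gaussian linear model, an ordering based on marginally reliable scores can replace knowledge of all the coefficient sizes, for every design. The contribution is theoretical, and the lists used in the proofs are too long for routine use.

We have not obtained a constant factor at strictly polynomial cost for all $\kappa$-accurate orderings, and the case $\alpha=2$ of size-biased sampling is open. Our results concern in-sample error with known $\sigma$. It would be interesting to have versions for out-of-sample error with an unknown covariance, and for generalised linear models.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
In all proofs we rescale so that $\sigma=1$.

\subsection{Preliminaries}
For positive semidefinite $K$, write $\psi(K)=\log\det(I+K)$ and $d(K)=\tr\{K(I+K)^{-1}\}$. Both are concave and non-decreasing. The difference $\psi-d$ is also non-decreasing, because $\log(1+x)-x/(1+x)$ is. For $\Delta\succeq0$,
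\begin{equation}\label{eq:submod}
\psi(K+\Delta)-\psi(K)=\psi\big(\Delta^{1/2}(I+K)^{-1}\Delta^{1/2}\big)\quad\text{is non-increasing in }K.
\end{equation}
Note that $d(K)$ is the Bayes risk for estimating $\mu\sim N_n(0,K)$ from $\mu+\varepsilon$. Define
\[
\Phi(t)=\max_{\Omega\in\cC(t)}d(X\Omega X^T),\qquad
N_K(t)^2=\max_{\Omega\in\cC(t)}\tr\{(I+K)^{-1}X\Omega X^T\}.
\]

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] $F$ and $\Phi$ are concave and non-decreasing. For $a\ge1$, we have $\Phi(at)\le a\Phi(t)$ and $F(at)-F(t)\le\Phi(at)\log a$.
\item[(b)] $N_K(t)$ is non-increasing in $K$. If $\sqrt t\le\sum_i\sqrt{t^{(i)}}$, then $N_K(t)\le\sum_iN_K(t^{(i)})$.
\item[(c)] $N_{K(t)}(t)^2=d(K(t))\le\Phi(t)$.
\item[(d)] For every $K\succeq0$, we have $F(t)\le\psi(K)+N_K(t)^2$ and $\Phi(t)\le d(K)+N_K(t)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The set $\{(t,\Omega):\Omega\in\cC(t)\}$ is convex and $\cC(t)$ increases with $t$, which gives the first sentence. The first inequality follows as $\Phi(0)=0$. For the second, take $K=K(at)$ and note that
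\[
F(at)-F(t)\le\psi(K)-\psi(K/a)=\int_0^{\log a}d(e^{-s}K)\,ds\le d(K)\log a .
\]
(b) $N_K(t)$ is the maximum of $\|(I+K)^{-1/2}XG\|_F$ over $G\in\R^{p\times p}$ whose $j$th row has norm at most $\sqrt{t_j}$. Split each row in proportion to the $\sqrt{t_j^{(i)}}$ and use the triangle inequality. Monotonicity is clear.

(c) This is the first-order optimality condition for \eqref{eq:F}.

(d) Let $K'=X\Omega X^T$ with $\Omega\in\cC(t)$. Concavity gives $\psi(K')\le\psi(K)+\tr\{(I+K)^{-1}K'\}$. Under the prior $N_n(0,K')$, the linear rule $K(I+K)^{-1}$ has risk $\tr\{(I+K)^{-2}K'\}+\tr\{K^2(I+K)^{-2}\}$. This is at least $d(K')$ and at most $N_K(t)^2+d(K)$.
\end{proof}

\subsection{The bias when the bounds are wrong}
The next lemma uses complex interpolation, in the manner of the Riesz--Thorin theorem.

\begin{lem}\label{lem:logconvex}
The map $x\mapsto F(e^x)$ is convex on $\R^p$.
\end{lem}
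\begin{proof}
First, allowing complex Hermitian $\Omega\succeq0$ in \eqref{eq:F} does not increase the maximum. Indeed $\Omega$ and $\bar\Omega$ give the same value, so by concavity their average, which lies in $\cC(t)$, gives at least that value.

Fix $x,y\in\R^p$ and $s\in(0,1)$, and let $z(\zeta)=(1-\zeta)x+\zeta y$ for complex $\zeta$. Write a maximiser of \eqref{eq:F} at $t=e^{z(s)}$ as $\diag(e^{z(s)/2})GG^T\diag(e^{z(s)/2})$, where the rows of $G$ have norm at most one. Let $m(\zeta)$ be the vector of all minors, including the empty minor $1$, of
\[
W(\zeta)=X\diag(e^{z(\zeta)/2})G .
\]
Then $m$ is holomorphic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. By the Cauchy--Binet formula and the first paragraph,
\[
\log\|m(\zeta)\|_2^2=\log\det\{I+W(\zeta)W(\zeta)^*\}\le F(e^{z(\operatorname{Re}\zeta)}),
\]
with equality at $\zeta=s$. Hadamard's three-lines theorem gives $F(e^{z(s)})\le(1-s)F(e^x)+sF(e^y)$.
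\end{proof}

Write $Q_t(b)=b^TX^T\{I+K(t)\}^{-1}Xb$.

\begin{lem}\label{lem:bias}
Let $b\in\R^p$, $u\in(0,\infty)^p$ and $v=u\exp(b^2/u)$. Then for every $t\ge u$,
\[
Q_t(b)\le5e\,\Phi(t)+4\Phi(v)+F(v)-F(u).
\]
\end{lem}
\begin{proof}
Let $0<s<1$. Adding $sbb^T$ to a maximiser at $t$, and then using Lemma~\ref{lem:logconvex}, gives
\begin{equation}\label{eq:deriv}
\log\{1+sQ_t(b)\}\le F(t+sb^2)-F(t)\le F(te^{sb^2/t})-F(t)\le s\{F(te^{b^2/t})-F(t)\}.
\end{equation}
If $t_j\ge b_j^2$, then $t_je^{b_j^2/t_j}\le et_j$. Otherwise $t_je^{b_j^2/t_j}\le v_j$, since $x\mapsto xe^{b_j^2/x}$ decreases on $(0,b_j^2]$. Dividing by $s$ and letting $s\to0$, we obtain
\[
Q_t(b)\le F(w+v)-F(t),\qquad\text{where } w=et .
\]
Put $K=K(w)+K(v)$. By Lemma~\ref{lem:basic}(b)--(d),
\[
F(w+v)\le\psi(K)+2\Phi(w)+2\Phi(v).
\]
Since $u\le w$ and $u\le v$, property \eqref{eq:submod} and Lemma~\ref{lem:basic}(a) give
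\begin{align*}
\psi(K)\le\psi(K+K(u))&\le\psi(K(w)+K(u))+\psi(K(v)+K(u))-\psi(K(u))\\
&\le F(2w)+F(2v)-F(u)\\
&\le F(w)+F(v)-F(u)+2\Phi(w)+2\Phi(v).
\end{align*}
Finally, $F(w)-F(t)\le\Phi(w)\le e\Phi(t)$.
\end{proof}

\subsection{Rounding the cut-offs}
For a non-increasing $u\in[h_J,H^2]^p$, put $k_l^*=\#\{j:u_j>h_{l+1}\}$ for $l<J$. Then $t(k^*)$ rounds each entry of $u$ up to the nearest $h_l$, so
\begin{equation}\label{eq:round}
u\le t(k^*)\le\rho u .
\end{equation}

\begin{lem}\label{lem:round}
For each such $u$ there is $k\in\cL_1$ with $t(k)\ge u$ and $\Phi(t(k))\le16\{\rho\Phi(u)+1\}$.
\end{lem}
\begin{proof}
Let $t^*=t(k^*)$. Let $B$ be the smallest power of two that is at least $\max\{1,\Phi(t^*)\}$; it is an admissible budget since $\Phi\le n$. Put $\eta=B/L^2$.

The eigenvalues of $K(t^*)$ are at most $\tr K(t^*)\le np^2H^2\le4^L$. For $0\le x\le4^L$,
\[
\log(1+x)\le\frac{x}{1+x}\{1+\log(1+x)\}\le\frac{3Lx}{1+x}.
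\]
Hence $F(h_l\one_{[k_l^*]})\le F(t^*)\le3LB=3L^3\eta$. Taking $i=\lceil F(h_l\one_{[k^*_l]})/\eta\rceil$ in the definition of $G_l(B)$ gives $k_l\in G_l(B)$ with
\[
k_l\ge k_l^*,\qquad F(h_l\one_{[k_l]})-F(h_l\one_{[k_l^*]})\le\eta .
\]
Thus $k\in\cL_1$ and $t(k)\ge u$.

Let $K_l=K(h_l\one_{[k_l^*]})$ and $r_l=h_l(\one_{[k_l]}-\one_{[k_l^*]})$. Let $\Delta_l$ maximise $\psi(K_l+\Delta)$ over $\Delta=X\Omega X^T$ with $\Omega\in\cC(r_l)$. By first-order optimality, concavity and the choice of $k_l$,
\[
N_{K_l+\Delta_l}(r_l)^2=\tr\{(I+K_l+\Delta_l)^{-1}\Delta_l\}\le\psi(K_l+\Delta_l)-\psi(K_l)\le\eta .
\]
Set $K_*=K(t^*)+\sum_{l<J}K_l$ and $K=K_*+\sum_{l<J}\Delta_l$. As $\sum_{l<J}h_l\one_{[k_l^*]}\le\frac43t^*$, we have $d(K_*)\le\Phi(3t^*)\le3B$. By the monotonicity of $\psi-d$ and by \eqref{eq:submod},
\[
d(K)-d(K_*)\le\psi(K)-\psi(K_*)\le\sum_{l<J}\{\psi(K_l+\Delta_l)-\psi(K_l)\}\le J\eta\le B .
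\]
Also $\sqrt{t(k)}\le\sqrt{t^*}+\sum_l\sqrt{r_l}$, so $N_K(t(k))\le\sqrt B+J\sqrt\eta\le2\sqrt B$. Lemma~\ref{lem:basic}(d) now gives $\Phi(t(k))\le8B$, and $B\le2\{\rho\Phi(u)+1\}$ by \eqref{eq:round}.
\end{proof}

\subsection{Comparison with the oracle risk}
We need an auxiliary comparison of the type given by \citet{DLM} for orthogonal designs, and by \citet{JN} with a logarithmic factor. Its proof uses three known facts.
\begin{enumerate}
\item[(i)] For $A\in\R^{k\times p}$, the set $A[-1,1]^p$ has volume $2^k\sum_{|T|=k}|\det A_T|$, where $A_T$ consists of the columns in $T$ \citep{Shep}.
\item[(ii)] For a bounded random vector $\mu$, the mutual information $\mathcal I(s)$ between $\mu$ and $\sqrt s\mu+\varepsilon$ has derivative equal to half the Bayes risk for estimating $\mu$ from this observation. That risk is non-increasing in $s$ \citep{GSV}.
\item[(iii)] For $G\succeq0$, we have $\max_{\Omega\in\cC(\theta^2)}\tr(G\Omega)\le\frac\pi2\max_{|b|\le\theta}b^TGb$ \citep{Nes}.
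\end{enumerate}

\begin{lem}\label{lem:minimax}
For all $\theta\ge0$, we have $R(\theta)/2\le\Phi(\theta^2)\le80R(\theta)$. Moreover \eqref{eq:capped} holds.
\end{lem}
\begin{proof}
Let $K=K(\theta^2)$. By Lemma~\ref{lem:basic}(c), the estimator $K(I+K)^{-1}Y$ has squared bias and variance each at most $d(K)$ when $|b|\le\theta$. So $R(\theta)\le2\Phi(\theta^2)$.

Next let $T=\{j:\sqrt n\theta_j>1\}$, and let $\Pi_T$ project onto the span of these columns. Eigenvalue interlacing and $x^2/(1+x^2)\le x$ give, for $\Omega\in\cC(\theta^2)$,
\[
d(X\Omega X^T)\le|T|+\|(I-\Pi_T)X\Omega^{1/2}\|_*\le|T|+\sum_{j\notin T}\sqrt n\,\theta_j,
\]
where $\|\cdot\|_*$ is the nuclear norm. This proves \eqref{eq:capped}.

For the remaining inequality we may assume $R(\theta)>0$, as otherwise $X\diag(\theta)=0$. Put $r^2=31R(\theta)$. Let $V_i$ be the largest $i$-dimensional volume of a parallelepiped spanned by $Xb^{(1)},\dots,Xb^{(i)}$, where each $b^{(\cdot)}$ lies in the box $\{|b|\le\theta\}$, and let $V_0=1$. Choose $k$ to maximise $V_k/r^k$. Let the columns of $O\in\R^{n\times k}$ be an orthonormal basis for the span of vectors attaining $V_k$. Since $V_{k+1}\le rV_k$,
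\begin{equation}\label{eq:width}
\|(I-OO^T)Xb\|_2\le r\qquad\text{whenever }|b|\le\theta .
\end{equation}

We claim that $k<r^2$. Suppose not, and let $A=O^TX\diag(\theta)$. Then $V_k=|\det(AE)|$ for some $E\in[-1,1]^{p\times k}$. The Cauchy--Binet formula and Hadamard's inequality give $V_k\le k^{k/2}\sum_T|\det A_T|$. By (i), $A[-1,1]^p$ has volume at least $(2/\sqrt k)^kV_k$. Take a prior on the box under which $O^TXb$ is uniform on this set, and let $\mu=Xb$. Adding independent noise does not decrease differential entropy, so by data processing
\[
\mathcal I(s)\ge\log V_k+\frac k2\log\frac{2s}{\pi ek}.
\]
In the other direction, $\mathcal I(s)\le\frac12\psi(s\E\mu\mu^T)$. By Cauchy--Binet, the $i$th elementary symmetric function of the eigenvalues of $\E\mu\mu^T$ is $1/i!$ times the expected Gram determinant of $i$ independent copies of $\mu$. It is therefore at most $V_i^2/i!\le V_k^2r^{2(i-k)}/i!$. Multiplying by $s^i$ and summing,
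\[
\mathcal I(s)\le\log V_k-k\log r+sr^2/2 .
\]
Take $s_0=k/r^2\ge1$ and $a=\pi e^3/2<32$. The last two displays and (ii) give
\[
\frac k2\le\mathcal I(as_0)-\mathcal I(s_0)\le\frac{(a-1)s_0R(\theta)}2<\frac k2,
\]
which proves the claim.

The Bayes risk $d(X\Omega X^T)$ is at most the risk $k+\tr\{(I-OO^T)X\Omega X^T\}$ of the projection. By \eqref{eq:width} and (iii), $\Phi(\theta^2)\le(1+\pi/2)r^2\le80R(\theta)$.
\end{proof}

\subsection{Completing the proof}\label{sec:complete}
\emph{Selection.} This step follows the proof of Theorem~1 of \citet{SS}. Write $\mu=X\beta$. The vectors $\varepsilon'=\Ytr-\mu$ and $\varepsilon''=\Yte-\mu$ are independent $N_n(0,2I)$. Condition on the candidates, and let $\mu^*$ be the one closest to $\mu$. Let $Z$ be the maximum of zero and the values $\langle\varepsilon'',\tilde\mu-\mu^*\rangle/\|\tilde\mu-\mu^*\|_2$ over candidates $\tilde\mu\ne\mu^*$. Then
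\[
\|\hat\mu-\mu\|_2^2\le\|\mu^*-\mu\|_2^2+2Z(\|\hat\mu-\mu\|_2+\|\mu^*-\mu\|_2),
\]
so $\|\hat\mu-\mu\|_2\le\|\mu^*-\mu\|_2+2Z$. A union bound gives $\E Z^2\le4(1+\log M)$, and \eqref{eq:select} follows.

\emph{One candidate.} Write $\beta=\beta^\circ+\delta$, where $\beta_j^\circ$ is $\beta_j$ clipped to $[-\theta_j,\theta_j]$. Then $\lambda\|\delta\|_1\le CP(\beta,\theta)$. Let $t=t(k)$ for some $k$ in the list, chosen as a function of the scores and the ordering. In the notation of \eqref{eq:fit},
\[
\hat\mu_t(\Ytr)-\mu=(I-S)\varepsilon'+S(X\hat b-\mu).
\]
Given $t$, the first term has mean squared norm at most $2\Phi(t)$. The event $\mathcal E=\{\|X^TS\varepsilon'\|_\infty\le\lambda\}$ has probability at least $1-1/n$. On $\mathcal E$, comparing the objective in \eqref{eq:fit} at $\hat b$ and at $\delta$ gives
\[
\|S(X\hat b-\mu)\|_2^2\le(X\hat b-\mu)^TS(X\hat b-\mu)\le Q_t(\beta^\circ)+4\lambda\|\delta\|_1 .
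\]
Off $\mathcal E$ we use the candidate $\Ytr$. Its loss has mean $2n$ and variance $8n$, so it contributes at most $2+\sqrt8<5$. Hence
\begin{equation}\label{eq:one}
\E\min_{\tilde\mu}\|\tilde\mu-\mu\|_2^2\le4\E\Phi(t)+2\E Q_t(\beta^\circ)+CP(\beta,\theta)+5 .
\end{equation}

\emph{Averaging over the scores.} Let $u_j$ be $U_j^2$ clipped to $[h_J,H^2]$, and put $\tau=\theta^2+h_J\one_{[p]}$. As $h_J\le1/(np^2)$, we have $N_0(h_J\one_{[p]})\le1$. Lemma~\ref{lem:basic}(b)--(d) with $K=K(\theta^2)$, and then Lemma~\ref{lem:minimax}, give
\begin{equation}\label{eq:tau}
\Phi(\tau)\le3\Phi(\theta^2)+2\le240R(\theta)+2 .
\end{equation}
Set $b=\beta^\circ/\sqrt\kappa$ and $v=u\exp(b^2/u)$. We claim that
\begin{equation}\label{eq:moments}
\E u\le\tau,\qquad\E v\le2e\tau,\qquad\exp(\E\log u)\ge\tau/(3\kappa).
\end{equation}
The first bound is immediate from \eqref{eq:acc}. For the second, if $u_j\ge b_j^2$ then $v_j\le eu_j$. Otherwise $U_j^2\le u_j<b_j^2$, and so $v_j\le\theta_j^2\exp\{\theta_j^2/(\kappa U_j^2)\}$, which has mean at most $e\theta_j^2$. The third is trivial when $\theta_j=0$. Otherwise $\tau_j/u_j\le2+\theta_j^2/U_j^2$ and $\E(\theta_j^2/U_j^2)\le\kappa$, so $\E\log(\tau_j/u_j)\le\log(3\kappa)$, using Jensen's inequality twice.

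Now use the concavity of $F$ for $v$, and Lemma~\ref{lem:logconvex} for $u$. Neither step involves the joint distribution of the scores. With \eqref{eq:moments} and Lemma~\ref{lem:basic}(a), we obtain
\[
\E F(v)-\E F(u)\le F(2e\tau)-F\big(\tau/(3\kappa)\big)\le2e\,\Phi(\tau)\log(6e\kappa).
\]
Likewise $\E\Phi(u)\le\Phi(\tau)$ and $\E\Phi(v)\le2e\Phi(\tau)$. Since $Q_t(\beta^\circ)=\kappa Q_t(b)$, Lemma~\ref{lem:bias} shows that for any random $t\ge u$,
\begin{equation}\label{eq:EQ}
\E Q_t(\beta^\circ)\le C\kappa\{\E\Phi(t)+\Phi(\tau)\log(e\kappa)\}.
\end{equation}
Choose $t$ by Lemma~\ref{lem:round}, so that $\E\Phi(t)\le16\{\rho\Phi(\tau)+1\}$. The first bound of the theorem follows from \eqref{eq:select}, \eqref{eq:one}, \eqref{eq:tau} and \eqref{eq:EQ}. Bound \eqref{eq:main} follows because $\log M\le CL\log(eL)$ in that case. \qed

\section{Proof of Theorem~\ref{thm:sb}}
Let $E_1,\dots,E_p$ be independent standard exponential variables. Sorting the $E_j/\theta_j^\alpha$ in increasing order generates the size-biased ordering. We may thus take $U_j=\theta_jE_j^{-1/\alpha}/\sqrt\gamma$, where $\gamma=\E E_1^{-2/\alpha}=\Gamma(1-2/\alpha)\ge1$. Since $\E\exp(E_1^{2/\alpha}/2)\le\E\exp\{\max(1,E_1)/2\}<e$, condition \eqref{eq:acc} holds with $\kappa=2\gamma$.

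Let $u$ and $k^*$ be as above. It suffices to show that, with probability at least $1-1/n$, the list contains a $k$ with $u\le t(k)\le16u$. On this event $\Phi(t(k))\le16\Phi(u)$ and the argument of Section~\ref{sec:complete} applies. Off it, the candidate $\Ytr$ contributes at most $2$ to \eqref{eq:one}.

Set $k_{-1}^*=0$ and $k_L^*=p$. For $l=0,\dots,L$ let $n_l=k_l^*-k_{l-1}^*$ and $g_l=\lfloor\log_2(1+n_l)\rfloor$. Define $k_l=k_{l-1}+a_l2^{g_{l+1}}$, where $a_l$ is the least non-negative integer making $k_l\ge k_l^*$. By induction,
\[
k_l^*\le k_l\le k_l^*+2^{g_{l+1}}-1\le k_{l+1}^*,\qquad
a_l\le\lceil n_l2^{-g_{l+1}}\rceil\le2^{1+|g_{l+1}-g_l|}.
\]
So $u\le t(k)\le4t(k^*)\le16u$, and only the first condition in \eqref{eq:list2} remains to be checked.

Each $U_j^{-\alpha}$ is infinite or has a non-increasing density. The numbers $n_0,\dots,n_{L-1}$ count these variables in consecutive intervals starting at zero, each at most $2^\alpha$ times as long as the previous one. Hence $\bar n_l=\E n_l$ satisfies $\bar n_{l+1}\le2^\alpha\bar n_l$ for $l\le L-2$. Let $y_l=\log_2(1+\bar n_l)\in[0,2L]$. The upward steps of the sequence $0,y_0,\dots,y_L$ sum to at most $(\alpha+4)L$, so its total variation is at most $(2\alpha+8)L$.

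Let $z_l=\log_2(1+n_l)-y_l$. We have $\E2^{z_l}=1$. Also $\E2^{-z_l}\le2$, because
\[
\E\frac1{1+n_l}=\int_0^1\E x^{n_l}\,dx\le\int_0^1e^{-\bar n_l(1-x)}\,dx\le\frac2{1+\bar n_l}.
\]
Occupancy numbers of independently placed balls are negatively associated \citep{DR}. In particular $\E\prod_lf_l(n_l)\le\prod_l\E f_l(n_l)$ for non-negative $f_l$ that are all non-decreasing or all non-increasing. Therefore
\[
\E2^{\sum_l(z_l)_+}\le2^{L+1}\le4^L,\qquad\E2^{\sum_l(-z_l)_+}\le3^{L+1}\le9^L .
\]
By Markov's inequality the two sums are at most $4L$ and $6L$ respectively, except with probability $2\cdot4^{-L}\le1/n$. In that case, as $|g_l-y_l|\le1+|z_l|$,
\[
g_0+\sum_{l<L}|g_{l+1}-g_l|\le(2\alpha+8)L+2(L+1)+20L\le(2\alpha+32)L,
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:ind}}
Take $t=t(k^*)$. Each $t_j$ is a function of $U_j$ alone, so the $t_j$ are independent. By \eqref{eq:round}, $\E t\le4\tau$ and $\theta_j^2\E(1/t_j)\le1+\kappa$.

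At each point of $(0,\infty)^p$, concavity gives a smooth function touching $F$ from above, and Lemma~\ref{lem:logconvex} gives one touching it from below. So $F$ is differentiable there. Put $\pi_j=t_j\partial_jF(t)\ge0$. By Lemma~\ref{lem:basic}(a), $\sum_j\pi_j\le\Phi(t)$, and by Lemma~\ref{lem:logconvex}, $\pi_j$ is non-decreasing in $t_j$. The first inequality in \eqref{eq:deriv} gives $Q_t(\beta^\circ)\le\sum_j\pi_j\theta_j^2/t_j$. Applying Chebyshev's association inequality in $t_j$, conditionally on the other coordinates,
\[
\E Q_t(\beta^\circ)\le\sum_j\theta_j^2\,\E(1/t_j)\,\E\pi_j\le(1+\kappa)\E\Phi(t)\le4(1+\kappa)\Phi(\tau).
\]
Now use \eqref{eq:select}, \eqref{eq:one} and \eqref{eq:tau}, with $M=(p+1)^L+1$. \qed

\section{Proofs for Section~\ref{sec:examples}}
The first two proofs use a diagonal design and the following prior on $\mu=X\beta$. There are $s$ blocks of $m$ coordinates. Independently in each block, one uniformly chosen coordinate equals $a>1$ and the rest equal $m^{-1/2}$. Keeping the observations at the large coordinates and setting the others to zero shows that $R(\beta)\le2s$.

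Suppose that the data are independent across blocks. Suppose also that in a block, each of the $m$ possible laws is within Kullback--Leibler divergence $I_0$ of one fixed law. The possible means in a block are at distance $\sqrt2(a-m^{-1/2})$ from each other, so by Fano's inequality the Bayes risk is at least
\begin{equation}\label{eq:fano}
\frac s2(a-m^{-1/2})^2\Big(1-\frac{I_0+\log2}{\log m}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
Take $s=m=\sqrt p$ and $a^2=(1-\alpha/2)\log m$. Reveal the variables $E_j/\mu_j^\alpha$, which determine the ordering. Comparing with the law of a block in which every coordinate equals $m^{-1/2}$, we may take
\[
I_0=a^2/2+\alpha\log(a\sqrt m)=\{1/2+\alpha/4+o(1)\}\log m .
\]
As $\alpha<2$, \eqref{eq:fano} is at least $c_\alpha\sqrt p\log p$ for large $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rem}]
Take $n=p=sm$, $a^2=\log m$, $\omega=2a\sqrt m$, $X_{jj}=\sqrt n\,\omega^{j-p}$ and $H=a\omega^p$. Every $\beta$ in the support of the prior is strictly decreasing, so the ordering is constant. We may take $I_0=a^2/2$. For a large enough $m$ depending only on $A$, \eqref{eq:fano} is then at least $(2A+1)s$. Finally, $L\le s/c_A$ for some $c_A>0$, and $L\to\infty$ as $s\to\infty$.
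\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Projecting $Y$ onto $e_n$ shows that $R(\beta)\le2$. Let $z=(\varepsilon_1,\dots,\varepsilon_p)$ and $\one=\one_{[p]}$, and let $f(x)$ minimise $\frac12\|x-b\|_2^2+\mathcal P(b)$. The map $f$ is $1$-Lipschitz and commutes with sign changes. The optimality conditions for $\hat b$ read
\[
\hat b=f(z+\hat\delta\one),\qquad\hat\delta=p^{-1/2}+p^{-1/3}\big(\varepsilon_n+p^{1/6}-p^{-1/3}\one^T\hat b\big).
\]
Fix $\delta\in\R$ and put $x=z+\delta\one$. Given $|x|$, the signs of the $x_j$ are independent with means $\tanh(\delta|x_j|)$, and $f(x)_j=\operatorname{sign}(x_j)f(|x|)_j$. By Hoeffding's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:hoeff}
\one^Tf(x)\le\|f(x)\|_2\,(|\delta|\,\|x\|_2+p^{1/3})
\end{equation}
except with probability $\exp(-p^{2/3}/2)$. So with probability tending to one, \eqref{eq:hoeff} holds for all penalties in the family and all $\delta\in p^{-1}\mathbb Z\cap[-1,1]$, while also $\|z\|_2\le2\sqrt p$ and $|\varepsilon_n|\le p^{1/6}/10$.

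On this event, suppose that for some penalty the loss
\[
\|\hat b-\beta\|_2^2+(p^{-1/3}\one^T\hat b-p^{1/6})^2
\]
is less than $p^{1/3}/100$. Then $\one^T\hat b\ge0.9\sqrt p$, $\|\hat b\|_2\le1+0.1p^{1/6}$ and $|\hat\delta|\le p^{-1/2}+0.2p^{-1/6}$. At the grid point $\delta$ nearest to $\hat\delta$ we have $\|f(x)-\hat b\|_2\le p^{-1/2}$ and $\|x\|_2\le3\sqrt p$. Hence \eqref{eq:hoeff} gives
\[
\one^T\hat b\le1+(2+0.1p^{1/6})(6+1.6p^{1/3})=\{0.16+o(1)\}\sqrt p,
\]
which is a contradiction for large $p$.
\end{proof}

\end{document}
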